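\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\rwc}{\rho_{\mathrm{wc}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator*{\avg}{avg}

\title{Exponential Convergence Bounds at\\ Typical Operating Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral quadratic constraints certify an exponential rate for a linear plant in feedback with any slope-restricted nonlinearity. The certified rate, and even the true worst-case rate, can be slower than the rate $r$ of the slowest linearization. We show that for discrete-time loops this gap is confined to rare operating points. Suppose some rate below one has been certified for the class. Then every rate $\rho>r$ holds at almost every operating point. For initial errors no larger than the range of operating points, some positive moment of the overshoot is bounded uniformly over the class. No smoothness is assumed, and the constants depend on the dimension. For scalar channels whose slowest linearizations are nondegenerate and occur at extreme slopes, the result holds at $\rho=r$ itself. In that case the operating points with asymptotic rate at least $\sigma>r$ have Hausdorff codimension at least proportional to $\log(\sigma/r)$, and an example shows that this order is optimal.
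\end{abstract}

\section{Introduction}\label{sec:intro}

A loop with an uncertain nonlinearity has two natural convergence rates. One is the \emph{worst-case rate} $\rwc$ over all admissible nonlinearities, which Boczar, Lessard, and Recht~\cite{blr} bound from above using integral quadratic constraints (IQCs)~\cite{mr}. The other is the \emph{linearized rate} $r$, the largest pole magnitude obtained when the nonlinearity is replaced by an admissible linear gain. The IQC bound matches linearization in one example of~\cite{blr} and misses it in another. Better multipliers can narrow such a gap, but they cannot always close it, because $\rwc>r$ for some plants.

We ask which of the two rates governs the loop as its \emph{operating point} varies. The operating point is the equilibrium input to the nonlinearity. It moves when a set point, a load, or the linear term of an objective function changes. We allow the nonlinearity to be chosen adversarially, and then choose the operating point at random.

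We prove that the answer is $r$. Any certificate of exponential stability for the class, however conservative, can be upgraded to any rate $\rho>r$. The price is an overshoot factor whose distribution has a power-law tail bound, the same for every nonlinearity in the class. Under a nondegeneracy condition the upgrade reaches $\rho=r$ exactly, and this covers the loose example of~\cite{blr}. We also bound the dimension of the set of operating points where convergence is asymptotically slower. Finally, we show that low moments over the operating point recover $r$, while high moments recover $\rwc$.

\paragraph{A special case.}
Suppose the nonlinearity is differentiable at the operating point. The certificate brings the state into a neighborhood where linearization is accurate, after which any rate $\rho>r$ applies. By Rademacher's theorem, this argument works at almost every operating point.

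However, it gives no bound that can be stated before the nonlinearity is known. The overshoot depends on the size of the neighborhood, and no single size works even for most operating points. A sawtooth of very small period, for example, is far from linear at that scale near every point. The argument also does not reach $\rho=r$, and it says nothing about dimension.

Our approach rests on the fact that a Lipschitz function can be far from linear at any one scale, but only at a bounded number of scales on average. We express this as a dissipation inequality in which the scale plays the role of time. For the exact rate, the storage function is the entropy of the mean slope. The IQC certificate has one task: it limits how long a trajectory can stay at each scale.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:comp} turns it into iteration counts. Section~\ref{sec:ex} gives examples, including a matching lower bound, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendix.

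\paragraph{Related work.}
Rate certificates based on IQCs were developed in~\cite{lrp,blr,blpr} and sharpened with noncausal multipliers in~\cite{freeman,zsc}. The identity $\rwc=r$ is stated in~\cite{zsc} as a Kalman conjecture for convergence rates. It is false in general, since the discrete-time Kalman conjecture already fails in order two~\cite{hcs}. It can also fail for convergent loops, as the exact worst-case rate of the heavy-ball method shows~\cite{pt}. The Zames--Falb stability test is exact if the nonlinearity may have arbitrary dimension~\cite{ks}, but not for scalar nonlinearities~\cite{kh}. All of these results concern the worst case.

Van Scoy and Lessard~\cite{vsl} combine global convergence with linearization for twice continuously differentiable objectives, as in the special case above. Our model of randomness is that of smoothed analysis~\cite{st}. Cortild and Cartis~\cite{cc} apply smoothed analysis to continuous optimization, obtaining linear rates where the worst case is sublinear. We are not aware of an earlier bound that reaches the linearized rate uniformly over a slope-restricted class in such a model.

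The tools come from harmonic analysis. That Lipschitz maps are nearly affine at most locations and scales goes back to Dorronsoro and Jones~\cite{dor,jones}; see also~\cite{cheeger}. Measuring oscillation relative to the mean is familiar from the theory of weights~\cite{fkp}. Proposition~\ref{prop:budget} combines the three-lattice trick~\cite{ln} with a standard moment proof of the John--Nirenberg inequality~\cite{garsia}. We prove the versions that we need. Our contribution is their consequence for feedback loops, including the exact rate and the dimension law.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}_F$ for the Frobenius norm, $\spr$ for the spectral radius, and $\dim$ for Hausdorff dimension. Cubes have sides parallel to the axes, and $\ell(J)$ is the side length of $J$.

Consider the plant $G(z)=C(zI-A)^{-1}B$ in feedback with a static map $\Delta:\R^d\to\R^m$ and constant inputs $e$ and $f$:
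\[
x_{k+1}=Ax_k+B\bigl(\Delta(Cx_k+f)+e\bigr).
\]
If $x_\star$ is an equilibrium, its \emph{operating point} is $\theta:=Cx_\star+f$. The error $\xi_k:=x_k-x_\star$ obeys
\begin{equation}\label{eq:loop}
\xi_{k+1}=A\xi_k+B\Delta_\theta(C\xi_k),
\qquad \Delta_\theta(y):=\Delta(\theta+y)-\Delta(\theta).
\end{equation}
We study~\eqref{eq:loop} for all $\theta\in\R^d$.

Fix a compact convex set $\cD\subset\R^{m\times d}$, and let $\cS$ be the class of Lipschitz maps whose Jacobian lies in $\cD$ almost everywhere. There are two main examples.
\begin{itemize}
\item \emph{Scalar channels.} Here $\cD=\{\diag(\delta):\alpha_i\le\delta_i\le\beta_i\}$ with $\alpha_i<\beta_i$. Then $\Delta$ consists of $d$ scalar slope-restricted functions. The case $d=1$ is the classical Lur'e problem.
\item \emph{Gradients.} Here $\cD=\{D=D^\tp:\alpha I\preceq D\preceq\beta I\}$. For $\alpha>0$, the class contains the gradients of all $\alpha$-strongly convex, $\beta$-smooth functions.
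\end{itemize}
The class $\cS$ is invariant under the substitutions $\Delta(y)\mapsto\Delta(a+ty)/t$ with $t>0$. Put
\[
A_D:=A+BDC,\qquad L:=\max_{D\in\cD}\norm{D},\qquad
\Lambda:=\max\{2,\norm A+L\norm B\norm C\}.
\]
The right-hand side of~\eqref{eq:loop} is $\Lambda$-Lipschitz in $\xi_k$.

\begin{defn}[Rates]
Let $a_k$ be the supremum of $\norm{\xi_k}/\norm{\xi_0}$ over $\Delta\in\cS$, $\theta\in\R^d$, and $\xi_0\ne0$. The \emph{linearized rate} and the \emph{worst-case rate} are
\[
r:=\max_{D\in\cD}\spr(A_D),\qquad \rwc:=\lim_{k\to\infty}a_k^{1/k}.
\]
\end{defn}
Since $a_k$ is submultiplicative, the limit exists and $a_k\ge\rwc^k$. Taking $\Delta$ linear shows that $r\le\rwc$.

\begin{ass}[Certificate]\label{ass}
There are $c_0\ge1$ and $\rho_0\in(0,1)$ such that $a_k\le c_0\rho_0^k$ for all $k$.
\end{ass}
This is what an IQC analysis of the class provides. One certificate covers all operating points, because $\Delta_\theta\in\cS$ and $\Delta_\theta(0)=0$. A uniform gain bound also suffices. If $\gamma$ bounds the squared $\ell_2$ gain from an additive state disturbance to the state, then unforced trajectories satisfy $\norm{\xi_k}^2\le\gamma(1-1/\gamma)^k\norm{\xi_0}^2$~\cite[Lemma~18]{blpr}.

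\begin{defn}[Overshoot and slow set]
For a fixed $\Delta\in\cS$, define
\begin{align*}
c_\rho(\theta)&:=\sup_{0<\norm{\xi_0}\le1}\ \sup_{k\ge0}\ \frac{\norm{\xi_k}}{\rho^k\norm{\xi_0}}\in[1,\infty],\\
X_\sigma&:=\Bigl\{\theta\in\R^d:\ \limsup_{k\to\infty}\norm{\xi_k}^{1/k}\ge\sigma\text{ for some trajectory of~\eqref{eq:loop}}\Bigr\}.
\end{align*}
\end{defn}
In both definitions the initial state may depend on $\theta$. The function $c_\rho$ is lower semicontinuous, hence measurable. We will average it over $Q:=[0,1)^d$. By rescaling, the results apply to any cube of side $\ell$, with initial errors of norm at most $\ell$.

\section{Multiscale condition}\label{sec:main}

The exact rate requires the following nondegeneracy property of the linear loops.

\begin{defn}[Sharp maximum]\label{def:sharp}
The maximum defining $r$ is \emph{sharp} if $\cD$ describes scalar channels, $r>0$, and:
\begin{enumerate}[i)]
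\item the maximum is attained only at vertices of $\cD$;
\item at each maximizing vertex, every eigenvalue of modulus $r$ is algebraically simple, and its modulus has a strictly negative derivative along every edge leaving that vertex.
\end{enumerate}
\end{defn}
For one channel, this says that the root locus touches the circle $|z|=r$ only at its ends, at simple poles, and transversally.

We treat two cases in parallel. Each has a weight $w$ and a concave storage function $H$ on $\cD$.
\begin{enumerate}[(a)]
\item The set $\cD$ is arbitrary and $\rho>r$. We take $w(D):=1$ and $H(D):=-\norm D_F^2$.
\item The maximum is sharp and $\rho=r$. Absorbing a loop transformation into $A$ and $B$, we assume that every slope interval is $[0,1]$. We take
\[
w(D):=\sum_i\min\{\delta_i,1-\delta_i\},\qquad
H(D):=-\sum_i\bigl(\delta_i\log\delta_i+(1-\delta_i)\log(1-\delta_i)\bigr).
\]
\end{enumerate}
Let $\bar H>0$ be an upper bound for $\max_\cD H-\min_\cD H$. All constants below are independent of $\Delta$ and $\theta$. The next three propositions do not use Assumption~\ref{ass}. The first describes the linear loops.

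\begin{prop}\label{prop:norms}
In either case, there are $\mu>0$, $\kappa\ge1$, and norms $\norm\cdot_D$ such that, for all $D,D'\in\cD$ and all $x$, we have $\mu w(D)<\rho$ and
\begin{gather}
\norm{A_Dx}_D\le\bigl(\rho-\mu w(D)\bigr)\norm x_D,\label{eq:contract}\\
\kappa^{-1}\norm x\le\norm x_D\le\kappa\norm x,\qquad
\norm x_{D'}\le\bigl(1+\kappa\norm{D'-D}\bigr)\norm x_D.\label{eq:compare}
\end{gather}
\end{prop}
\begin{proof}
Local quadratic Lyapunov functions are glued by a partition of unity. See Appendix~\ref{app:norms}.
\end{proof}

Next we measure how far $\Delta$ is from affine on a closed cube $J$. Let $D_J$ be the mean of its Jacobian over $J$, which lies in $\cD$ by convexity. Define
\[
\dev(J):=\frac1{\ell(J)}\sup_{a,b\in J}\norm{\Delta(a)-\Delta(b)-D_J(a-b)}\le2L\sqrt d.
\]
If $J'\subset J$ is a cube, each column of $D_{J'}-D_J$ is a mean of difference quotients of $\Delta(y)-D_Jy$ between opposite faces of $J'$. Therefore
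\begin{equation}\label{eq:subcube}
\norm{D_{J'}-D_J}\le\sqrt d\,\frac{\ell(J)}{\ell(J')}\dev(J).
\end{equation}
Given an integer $s\ge1$, split $J$ into $2^{sd}$ congruent cubes $J'$. The storage lost in this refinement is
\[
E(J):=H(D_J)-\avg_{J'}H(D_{J'})\in[0,\bar H].
\]
This loss controls the deviation from linearity.

\begin{prop}\label{prop:storage}
In either case, for every $\varepsilon>0$ there are $s\ge1$ and $K_\varepsilon$ such that, for all $\Delta\in\cS$ and all cubes $J$,
\begin{equation}\label{eq:storage}
\dev(J)\le\varepsilon\,w(D_J)+K_\varepsilon E(J).
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:storage}. Case (b) follows from Pinsker's inequality.
\end{proof}

The factor $w$ in~\eqref{eq:storage} is the reason that the exact rate can be reached. In case (b), the margin $\mu w$ in~\eqref{eq:contract} vanishes at the vertices, and the error term in~\eqref{eq:storage} vanishes in proportion.

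For $j\in\Z$, let $I_j(\theta)$ be the half-open dyadic cube of side $2^{-j}$ that contains $\theta$. Let $J_j(\theta)$ be the closed concentric cube of three times the side. These cubes shrink as $j$ grows, each containing the next, and $J_j(\theta)$ contains the ball of radius $2^{-j}$ about $\theta$. Put
\[
S_b(\theta):=\sum_{j=0}^bE\bigl(J_j(\theta)\bigr),\qquad 0\le b\le\infty.
\]

\begin{prop}\label{prop:budget}
Let $K_0:=3^ds\bar H$. For every $\Delta\in\cS$,
\[
\int_Q\exp\Bigl(\frac{S_\infty(\theta)}{2K_0}\Bigr)\,d\theta\le2.
\]
\end{prop}
\begin{proof}
The losses telescope when averaged over any dyadic cube. See Appendix~\ref{app:budget}.
\end{proof}

These three facts combine with the certificate to give the main result.

\begin{thm}[Rate at typical operating points]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and either $\rho>r$, or the maximum is sharp and $\rho=r$. Then there are $p>0$ and $K<\infty$, depending only on $A,B,C,\cD,c_0,\rho_0,\rho$, such that every $\Delta\in\cS$ satisfies
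\begin{equation}\label{eq:moment}
\int_Qc_\rho(\theta)^p\,d\theta\le K.
\end{equation}
Moreover, for every $\sigma$ with $\rho<\sigma<1$,
\begin{equation}\label{eq:dim}
\dim X_\sigma\le\max\Bigl\{0,\ d-p\,\frac{\log(\sigma/\rho)}{\log(1/\sigma)}\Bigr\}.
\end{equation}
\end{thm}

\begin{proof}
Fix $\Delta$ and $\theta\in Q$, and write $J_j=J_j(\theta)$. A nonzero vector $\xi$ lies in \emph{octave} $j$ if $2^{-j-1}<\norm\xi\le2^{-j}$. In that case set
\[
V(\xi):=\norm\xi_{D_{J_j}},
\]
and set $V(0):=0$. Choose an integer $q$ with $2^q\ge\max\{\Lambda,\norm C,\kappa^2/\rho,c_0\}$.

\emph{Step 1: one time step.} Let $\xi$ lie in octave $j$, let $\xi^+$ be its successor, and put $J:=J_{j-q}$. We claim that
\begin{equation}\label{eq:onestep}
V(\xi^+)\le\rho\,e^{K_2E(J)}V(\xi)
\end{equation}
for a suitable $s$ and a constant $K_2>0$. If $\norm{\xi^+}\le2^{-q}\norm\xi$, then $V(\xi^+)\le\kappa^22^{-q}V(\xi)\le\rho V(\xi)$, and the claim holds.

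Otherwise $\xi^+$ lies in an octave $j^+$ with $|j^+-j|\le q$. Both $\theta$ and $\theta+C\xi$ belong to $J$, so
\[
\xi^+=A_{D_J}\xi+B\zeta,\qquad
\norm\zeta\le\ell(J)\dev(J)\le6\cdot2^q\dev(J)\norm\xi.
\]
By~\eqref{eq:contract} and~\eqref{eq:compare},
\[
\norm{\xi^+}_{D_J}\le\bigl(\rho-\mu w(D_J)+6\kappa^22^q\norm B\dev(J)\bigr)\norm\xi_{D_J}.
\]
The cubes $J_j$ and $J_{j^+}$ lie in $J$ and have side at least $4^{-q}\ell(J)$. By~\eqref{eq:compare} and~\eqref{eq:subcube}, replacing $\norm\cdot_{D_J}$ by $V$ on each side costs a factor of at most $1+\kappa4^q\sqrt d\dev(J)$. Since $\dev(J)$ is bounded, there is a constant $K_1>0$ with
\[
V(\xi^+)\le\bigl(\rho-\mu w(D_J)+K_1\dev(J)\bigr)V(\xi).
\]
Apply Proposition~\ref{prop:storage} with $\varepsilon=\mu/K_1$, which fixes $s$. The terms in $w$ cancel, leaving the factor $\rho+K_1K_\varepsilon E(J)$. This proves~\eqref{eq:onestep} with $K_2:=K_1K_\varepsilon/\rho$.

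\emph{Step 2: a whole trajectory.} Choose $N$ with $c_0\rho_0^N\le1/2$. By Assumption~\ref{ass}, a trajectory is permanently below an octave $N$ steps after its first visit. It therefore visits each octave at most $N$ times.

Suppose $\norm{\xi_0}\le1$ and $\norm{\xi_k}\ge2^{-b}$, where $b\ge0$ is an integer. Assumption~\ref{ass} gives $2^{-b}/c_0\le\norm{\xi_i}\le c_0$ for $0\le i\le k$. The octaves $j$ of these states thus satisfy $-2q\le j-q\le b$. Multiplying the inequalities~\eqref{eq:onestep}, and using $E\le\bar H$ at negative indices, we obtain
\begin{equation}\label{eq:finite}
\norm{\xi_k}\le W_b(\theta)\,\rho^k\norm{\xi_0}
\quad\text{whenever }\norm{\xi_0}\le1\text{ and }\norm{\xi_k}\ge2^{-b},
\end{equation}
where $W_b:=\kappa^2\exp\bigl(NK_2(2q\bar H+S_b)\bigr)$. In particular, $c_\rho\le W_\infty$. With
\begin{equation}\label{eq:p}
p:=\frac1{2NK_0K_2},
\end{equation}
Proposition~\ref{prop:budget} gives $\int_QW_\infty^p\le K$ for a constant $K$. This proves~\eqref{eq:moment}.

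\emph{Step 3: dimension.} By translation, it suffices to bound $\dim(X_\sigma\cap Q)$. Fix $\tau\in(\rho,\sigma)$, and put $b_k:=\lceil k\log_2(1/\tau)\rceil$. If $\theta\in X_\sigma\cap Q$, then after a time shift some trajectory has $\norm{\xi_0}\le1$ and $\norm{\xi_k}\ge\tau^k$ for infinitely many $k$. For those $k$, \eqref{eq:finite} gives $W_{b_k}(\theta)\ge(\tau/\rho)^k$.

The function $W_{b_k}$ is constant on dyadic cubes of side $2^{-b_k}$. By Markov's inequality, it is this large on at most $K2^{db_k}(\rho/\tau)^{pk}$ of them. Every point of $X_\sigma\cap Q$ lies in such a cube for infinitely many $k$. Its $t$-dimensional Hausdorff measure is therefore zero, for $t>0$, whenever
\[
\sum_k2^{(d-t)b_k}(\rho/\tau)^{pk}<\infty.
\]
This holds if $(d-t)\log(1/\tau)<p\log(\tau/\rho)$. Letting $\tau\uparrow\sigma$ proves~\eqref{eq:dim}.
\end{proof}

The two rates $r$ and $\rwc$ turn out to be the ends of a single family. For $0<p<\infty$, define the \emph{$p$-th moment rate}
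\[
\rho_p:=\inf\Bigl\{\rho>0:\ \sup_{\Delta\in\cS}\int_Qc_\rho^p<\infty\Bigr\}.
\]
It is nondecreasing in $p$, and $r\le\rho_p\le\rwc$.

\begin{cor}\label{cor:moments}
Suppose Assumption~\ref{ass} holds. Then:
\begin{enumerate}[i)]
\item $\rho_p\to r$ as $p\to0$. If the maximum is sharp, then $\rho_p=r$ for all sufficiently small $p>0$.
\item If $r<\rwc$, then $\rho_p<\rwc$ for every finite $p$.
\item $\rho_p\to\rwc$ as $p\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Part i) follows from Theorem~\ref{thm:main} and monotonicity.

For ii), fix $\rho\in(r,\rwc)$ and let $p_*$ be the exponent in Theorem~\ref{thm:main}. We may assume $p>p_*$, and we put $\lambda:=p_*/p$. For any $\rho'>\rwc$, the function $c_{\rho'}$ is uniformly bounded, and
\[
c_{\rho^\lambda(\rho')^{1-\lambda}}\le c_\rho^\lambda\,c_{\rho'}^{1-\lambda}.
\]
Hence $\rho_p\le\rho^\lambda\rwc^{1-\lambda}<\rwc$.

For iii), we may assume $\rwc>0$. For each $k$, the invariance of $\cS$ provides a $\Delta$ and a trajectory at the center of $Q$ with $\norm{\xi_0}=1$ and $\norm{\xi_k}\ge\rwc^k/2$. Moving $\theta$ by $h$ changes the right-hand side of~\eqref{eq:loop} by at most $2L\norm B\norm h$. It therefore changes $\xi_k$ by at most $2L\norm B\Lambda^k\norm h$. So $c_\rho\ge\frac14(\rwc/\rho)^k$ on a ball of radius proportional to $(\rwc/\Lambda)^k$. Letting $k\to\infty$ gives $\rho_p\ge\rwc(\rwc/\Lambda)^{d/p}$.
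\end{proof}

Thus the mean-square rate is strictly faster than the worst-case rate whenever there is a gap. Part iii) shows that for $\rho<\rwc$, the power-law tail in Theorem~\ref{thm:main} cannot be replaced by a uniform tail lighter than every power.

\begin{rem}[Measure and category]
For scalar channels, a topologically typical operating point can have the worst-case rate. Suppose $\rwc>0$, and give $\{\Delta\in\cS:\Delta(0)=0\}$ the compact metrizable topology of locally uniform convergence. For each $k$, consider the pairs $(\Delta,\theta)$ that admit a trajectory with $0<\norm{\xi_0}\le1$ and $\norm{\xi_k}>\frac12\rwc^k\norm{\xi_0}$. This set is open. It is also dense: a scaled copy of a slow trajectory uses only the slopes very near $\theta$, and we may overwrite those slopes in any $\Delta$. By the Kuratowski--Ulam theorem, a residual set of $\Delta$ has a residual set of $\theta$ at which $c_\rho(\theta)=\infty$ for every $\rho<\rwc$.
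\end{rem}

Without a certificate, the loop may oscillate even though $r<1$. The same estimates show that such oscillations occupy few scales.

\begin{cor}\label{cor:osc}
Suppose only that $r<1$. Let $n(\theta)$ be the number of integers $j\ge0$ for which~\eqref{eq:loop} has a two-sided trajectory with $2^{-j-1}<\sup_k\norm{\xi_k}\le2^{-j}$. There are $K,\gamma>0$, independent of $\Delta\in\cS$, such that $n(\theta)\le t$ outside a subset of $Q$ of volume at most $Ke^{-\gamma t}$, for every $t\ge0$.
\end{cor}
\begin{proof}
Use case (a) with $\rho=1$. By Proposition~\ref{prop:norms}, $\sum_i\norm{A_D^i}$ is bounded on $\cD$. Choose an integer $q\ge0$ with $2^q\ge\norm C$, and let $J:=J_{j-q}(\theta)$. A trajectory as in the statement satisfies $\xi_k=\sum_{i\ge0}A_{D_J}^iB\zeta_{k-1-i}$ with $\norm{\zeta_k}\le3\cdot2^{q-j}\dev(J)$. Hence $\dev(J)\ge2\varepsilon$ for a constant $\varepsilon>0$, and~\eqref{eq:storage} gives $E(J)\ge\varepsilon/K_\varepsilon$. It follows that $n(\theta)\le q+K_\varepsilon S_\infty(\theta)/\varepsilon$. Now apply Proposition~\ref{prop:budget}.
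\end{proof}

\section{Computation}\label{sec:comp}

Theorem~\ref{thm:main} separates rate analysis into two tasks. The first is to find any certificate for Assumption~\ref{ass}. A weaker certificate worsens $K$ and the exponent~\eqref{eq:p}, but it does not affect the rate.

The second task is to compute $r$. For one channel, this is a root-locus calculation. The same is true for gradients when $G=G_0\otimes I_d$, since $D$ can be diagonalized. Sharpness is checked by first-order perturbation. If $\lambda\ne0$ is a simple eigenvalue of $A_D$ with right and left eigenvectors normalized by $u^*v=1$, then the derivative of $\log|\lambda|$ in the direction $D'$ is $\operatorname{Re}(u^*BD'Cv/\lambda)$.

The result is the following bound on the number of iterations.

\begin{cor}\label{cor:count}
Let $\rho<1$, $p$, and $K$ be as in Theorem~\ref{thm:main}, and fix $\Delta\in\cS$ and $\eta\in(0,1)$. Let $\theta$ be random in a cube of side $\ell$, with density at most $\Gamma/\ell^d$. With probability at least $1-\eta$, the following holds for all $0<\epsilon\le\ell\le R$ and all initial errors with $\norm{\xi_0}\le R$. We have $\norm{\xi_k}\le\epsilon$ as soon as
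\[
k\ge1+\frac{\log(c_0R/\ell)}{\log(1/\rho_0)}
+\frac{\log(\ell/\epsilon)+p^{-1}\log(\Gamma K/\eta)}{\log(1/\rho)}.
\]
\end{cor}
\begin{proof}
The certificate brings the error below $\ell$ within the time given by the first two terms. Rescale the cube to $Q$. By~\eqref{eq:moment} and Markov's inequality, $c_\rho(\theta)\le(\Gamma K/\eta)^{1/p}$ with probability at least $1-\eta$.
\end{proof}

The certified rate is therefore needed only until the error reaches the scale of the randomness. The remaining overhead is independent of the target accuracy.

\begin{rem}[Finite precision]
The function $W_b$ in~\eqref{eq:finite} depends only on the first $b$ binary digits of each coordinate of $\theta$. Hence all but a fraction $Kt^{-p}$ of the grid points in $Q\cap2^{-b}\Z^d$ satisfy $\norm{\xi_k}\le\max\{t\rho^k\norm{\xi_0},2^{-b}\}$ for all $k$ and all $\norm{\xi_0}\le1$.
\end{rem}

The constants can be traced through the proofs, but we have not optimized them. The exponent~\eqref{eq:p} is small, and in the general case it deteriorates at least exponentially with $d$.

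\section{Examples}\label{sec:ex}

\subsection{First-order methods}

Let $F$ be $\alpha$-strongly convex and $\beta$-smooth on $\R^d$. A first-order method with fixed parameters, applied to $F(y)+e^\tp y$, has the form~\eqref{eq:loop} with $\Delta=\nabla F$~\cite{lrp}. The operating point is the minimizer, and $r$ is the method's worst rate on quadratics.

Suppose $e$ is uniform on a ball of radius $\ell_0$. Since $e=-\nabla F(\theta)$, the minimizer lies in a cube of side $2\ell_0/\alpha$, and its density is at most $\beta^d$ times that of $e$. Corollary~\ref{cor:count} then applies with $\Gamma$ depending only on $d$ and $\beta/\alpha$. In each fixed dimension, every method that satisfies Assumption~\ref{ass} thus achieves, under this perturbation, rates arbitrarily close to its rate on quadratics. The overhead does not depend on $F$.

For example, the heavy-ball method with Polyak's tuning has an IQC certificate when $\beta/\alpha<9+4\sqrt5$~\cite{bs}. In that range, Corollary~\ref{cor:count} holds for every $\rho<1$ above $(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$, with no continuity assumption on the Hessian.

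\subsection{Scalar loops}

\paragraph{An exact rate.}
The plant for which the bounds of~\cite{blr} are loose is
\[
G_2(z)=\frac{2z-1}{10(2z^2-z+1)}.
\]
Take slopes in $[0,b]$ with $0<b<10$. At gain $\delta$, the characteristic polynomial is $20z^2-(10+2\delta)z+10+\delta$. Its roots are a complex pair of squared modulus $(10+\delta)/20$. The maximum is therefore sharp, with $r=\sqrt{(10+b)/20}$.

For the certificate, use the anticausal Zames--Falb multiplier $M(z)=1-\frac{10}{11}z$. On the unit circle, with $x=\operatorname{Re}z$, direct calculation gives
\[
\operatorname{Re}\bigl[M(z)\bigl(1-10G_2(z)\bigr)\bigr]
=\frac{(4x-3)^2(7-5x)}{11\,|2z^2-z+1|^2}\ge0.
\]
Since also $\operatorname{Re}M>0$, a convex combination gives $\operatorname{Re}[M(1-bG_2)]>0$. For a stable plant, this strict inequality bounds the $\ell_2$ gain uniformly over the class~\cite[Theorem~1]{ks}, so Assumption~\ref{ass} holds. Theorem~\ref{thm:main} thus applies at exactly $\rho=\sqrt{(10+b)/20}$. This covers every slope-restricted nonlinearity and every positive $b$ for which the linear loops are stable.

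\paragraph{A large slow set.}
The dimension bound cannot be improved beyond its constant. Consider
\begin{equation}\label{eq:G3}
G_3(z):=-\frac{r(9z+3r)}{4z(z-r)},\qquad r=10^{-3},
\end{equation}
with slopes in $[0,1]$. The small value of $r$ simplifies the estimates.

\begin{thm}\label{thm:cantor}
For a minimal realization of~\eqref{eq:G3}, Assumption~\ref{ass} holds, the linearized rate is $r$, and the maximum is sharp. There are constants $0<c_1\le c_2$ such that, for all $\sigma>r$ sufficiently close to $r$,
\[
1-c_2\log(\sigma/r)\ \le\ \sup_{\Delta\in\cS}\dim X_\sigma\ \le\ 1-c_1\log(\sigma/r).
\]
\end{thm}
\begin{proof}
The upper bound is~\eqref{eq:dim}. For the lower bound, we place ramps around the points of a Cantor set so that each ramp delays the trajectory. Appendix~\ref{app:cantor} checks the hypotheses and gives the construction.
\end{proof}

\section{Conclusion}\label{sec:conc}

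Once a slope-restricted loop has a uniform stability certificate, its rate at typical operating points is governed by its linearizations, with bounds that are uniform over the class. The worst-case rate appears in the limit of high moments, and slower asymptotic convergence is confined to sets of deficient dimension.

Two questions remain open. We do not know whether the exact rate $\rho=r$ is attainable when the slowest linearization has simple poles but occurs at an interior slope. We also do not know the best dependence of the constants on $d$ for gradient nonlinearities. The latter determines how useful Corollary~\ref{cor:count} can be in large-scale optimization.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:norms}}\label{app:norms}

We seek $\norm x_D^2=x^\tp P(D)x$, where $P(D)\succ0$ is Lipschitz in $D$ and
\begin{equation}\label{eq:lmi}
A_D^\tp P(D)A_D\preceq\bigl(\rho-\mu w(D)\bigr)^2P(D).
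\end{equation}
We first solve this near a given $D_*\in\cD$. If $\spr(A_{D_*})<\rho$, there is a quadratic norm in which $A_{D_*}$ has norm less than $\rho$. That constant $P$ works near $D_*$ for small $\mu$.

Otherwise we are in case (b), and $D_*=\diag(\delta_*)$ is a maximizing vertex. Its eigenvalues of modulus $r$ are simple. They and their spectral projectors therefore extend smoothly to functions $\lambda_i(D)$ and $\Pi_i(D)$. Put $\Pi_0:=I-\sum_{i\ge1}\Pi_i$. Choose a Hermitian norm $|\cdot|_*$ in which $A_{D_*}\Pi_0(D_*)$ has norm less than $r$, and define
\[
\norm x_D^2:=|\Pi_0(D)x|_*^2+\sum_{i\ge1}\norm{\Pi_i(D)x}^2.
\]
On real vectors this is a positive definite quadratic form, smooth in $D$. The induced norm of $A_D$ is at most the larger of $|A_D\Pi_0(D)|_*$ and $\max_i|\lambda_i(D)|$. By sharpness, for $D\in\cD$ near $D_*$ and small $\mu$, this is at most $r-\mu\norm{\delta-\delta_*}_1\le r-\mu w(D)$.

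Cover $\cD$ by finitely many such neighborhoods, and take a common $\mu$ with $\mu w<\rho$. Since~\eqref{eq:lmi} is linear in $P$, a Lipschitz partition of unity glues the local solutions. Finally, \eqref{eq:compare} follows from compactness and the Lipschitz continuity of $P$. \qed

\subsection{Proof of Proposition~\ref{prop:storage}}\label{app:storage}

Put $M:=2^s$, and let $J'$ range over the $M^d$ subcubes of $J$.

\emph{Case (a).} Here $E(J)=\avg_{J'}\norm{D_{J'}-D_J}_F^2$, so every subcube satisfies $\norm{D_{J'}-D_J}_F\le M^{d/2}\sqrt{E(J)}$. The map $\Psi(y):=\Delta(y)-D_Jy$ is $2L$-Lipschitz.

Suppose $a,b\in J$ differ in one coordinate. Join them by a straight run of subcubes, with $a$ in the first and $b$ in the last. The means of $\Psi$ over the two end faces of the run differ by at most $\ell(J)M^{d/2}\sqrt{E(J)}$, by telescoping along the run. These means are within $2L\sqrt d\,\ell(J)/M$ of $\Psi(a)$ and $\Psi(b)$, respectively. Changing one coordinate at a time gives
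\[
\dev(J)\le\frac{4Ld^{3/2}}M+dM^{d/2}\sqrt{E(J)}.
\]
Choose $M$ so that the first term is at most $\varepsilon/2$. The second is at most $\varepsilon/2+d^2M^dE(J)/(2\varepsilon)$.

\emph{Case (b).} Both $w$ and $E$ are sums over the channels, and $\dev$ is at most the sum of the channel deviations. We may therefore assume $d=1$. Replacing $\Delta(y)$ by $y-\Delta(y)$ if necessary, assume $\delta:=D_J\le1/2$, so that $w(D_J)=\delta$. If $\delta=0$, then $\Delta$ is constant on $J$ and there is nothing to prove.

Write $\delta':=D_{J'}$. The integral of $\Delta'-\delta$ over any subinterval of $J'$ lies between $-\ell(J')\delta$ and $\ell(J')\delta'$. Its absolute value is thus at most $\ell(J')(\delta+|\delta'-\delta|)$. Any subinterval of $J$ consists of whole intervals $J'$ and at most two partial ones. Hence
\[
\dev(J)\le\frac{2\delta}M+\avg_{J'}|\delta'-\delta|.
\]
On the other hand,
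\[
E(J)=\avg_{J'}\Bigl[\delta'\log\frac{\delta'}\delta\Bigr]
+\avg_{J'}\Bigl[(1-\delta')\log\frac{1-\delta'}{1-\delta}\Bigr].
\]
The second average is nonnegative by Jensen's inequality. The first is $\delta$ times the relative entropy of the probability vector $(\delta'/(M\delta))_{J'}$ with respect to the uniform vector. Pinsker's inequality now gives
\[
\avg_{J'}|\delta'-\delta|\le\sqrt{2\delta E(J)}\le\frac{\varepsilon\delta}2+\frac{E(J)}\varepsilon.
\]
Taking $M\ge4/\varepsilon$ proves~\eqref{eq:storage} with $K_\varepsilon=1/\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

Let $\mathcal T_j$ be the family of tripled dyadic cubes $2^{-j}\prod_i[a_i,a_i+3]$ with $a\in\Z^d$. Halving such a cube produces $2^d$ members of $\mathcal T_{j+1}$, which we call its children. Every integer has a unique representation as $2a$ or $2a+3$. So every member of $\mathcal T_{j+1}$ has exactly one parent.

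Fix $J\in\mathcal T_j$, and let $H_i$ be the average of $H(D_{J'})$ over its descendants $J'$ at depth $i$. The average of $E$ over these descendants is $H_i-H_{i+s}$. The sum of these averages over $i\ge0$ is therefore at most $s\bar H$.

Now let $I$ be a dyadic cube of side $2^{-j}$. For $\theta\in I$ and $i\ge j$, the cube $J_i(\theta)$ descends from one of the $3^d$ members of $\mathcal T_j$ that contain $I$. Writing $E_i(\theta):=E(J_i(\theta))$, we conclude that
\begin{equation}\label{eq:carleson}
\frac1{|I|}\int_I\sum_{i\ge j}E_i(\theta)\,d\theta\le3^ds\bar H=K_0.
\end{equation}
For every integer $n\ge1$,
\[
S_\infty^n\le n!\sum_{0\le j_1\le\dots\le j_n}E_{j_1}\cdots E_{j_n}.
\]
The first $n-1$ factors are constant on dyadic cubes of side $2^{-j_{n-1}}$. After integration, \eqref{eq:carleson} therefore replaces the sum over $j_n$ by $K_0$. Repeating this step gives $\int_QS_\infty^n\le n!K_0^n$. Summing the exponential series completes the proof. \qed

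\subsection{Proof of Theorem~\ref{thm:cantor}}\label{app:cantor}

\emph{The hypotheses.} Realize the loop as
\begin{equation}\label{eq:ex}
v_{k+1}=r(v_k-3u_k),\qquad y_k=v_k+\tfrac34ru_{k-1},\qquad u_k=\Delta_\theta(y_k),
\end{equation}
with state $\xi_k=(v_k,ru_{k-1})$. Since $|u_k|\le|y_k|$, we have $\norm{\xi_{k+1}}_\infty\le7r\norm{\xi_k}_\infty$. This gives Assumption~\ref{ass}.

At gain $\delta$, the poles are $r\lambda$, where $\lambda^2-(1-\frac94\delta)\lambda+\frac34\delta=0$. For $0<\delta\le1$, this polynomial is positive at $\pm1$ and has constant term in $(0,1)$, so both roots lie in the open unit disk. At $\delta=0$ the roots are $0$ and $1$, and the latter has derivative $-3$. Thus the linearized rate is $r$, and the maximum is sharp.

\emph{The nonlinearity.} Given integers $T_i\ge2$ for $i\ge0$, define
\[
t_0:=1,\qquad t_{i+1}:=\tfrac32r^{T_i}t_i,\qquad
g_i:=10^4T_it_{i+1},\qquad \nu_i:=1+\lfloor rt_i/g_i\rfloor.
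\]
The only center of level $0$ is the origin. A center $c$ of level $i$ has as children the centers $c+lg_i$ of level $i+1$, for $0\le l<\nu_i$. Its \emph{block} is the interval $|y-c|\le1.01t_i$. Its two \emph{ramps} are the intervals $0.01t_i\le|y-c|\le1.01t_i$, each of length $t_i$. Let $\Delta'$ be the indicator function of the union of all ramps.

The blocks of the children of $c$ are disjoint and lie within $2rt_i$ of $c$. By induction, each block meets only its own ramps and those of its descendants. Let $X$ be the set of points that lie in a block of every level. A point $\theta\in X$ is within $2rt_i$ of its center of level $i$, and it satisfies
\begin{align}
t_i\le|\Delta_\theta(y)|&\le(1+4r)t_i&&\text{if }1.05t_i\le|y|\le2t_i,\label{eq:kick}\\
|\Delta_\theta(y)|&\le3t_{i+1}+r|y|/T_i&&\text{if }|y|\le5rt_i.\label{eq:wait}
\end{align}
Indeed, in~\eqref{eq:kick} the interval from $\theta$ to $\theta+y$ covers one full ramp of level $i$. It reaches neither a sibling's block nor the parent's ramps, and the descendants contribute length at most $4rt_i$. In~\eqref{eq:wait}, the interval meets only ramps inside the children's blocks. It meets at most $1+2|y|/g_i$ of those blocks, each of length less than $3t_{i+1}$.

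\emph{The trajectory.} Fix $\theta\in X$, start from $v_0=1.2$ and $u_{-1}=0$, and put $k_i:=T_0+\dots+T_{i-1}$. We prove by induction that
\begin{equation}\label{eq:ind}
1.1t_i\le|v_{k_i}|\le1.3t_i,\qquad r|u_{k_i-1}|\le0.01t_i.
\end{equation}
This holds for $i=0$. Assume it for $i$, and write $T=T_i$. Define $\hat v_l:=v_{k_i+l}/(r^lt_i)$, and define $\hat u_l$ and $\hat y_l$ in the same way. Then~\eqref{eq:ex} becomes
\[
\hat v_{l+1}=\hat v_l-3\hat u_l,\qquad \hat y_l=\hat v_l+\tfrac34\hat u_{l-1}.
\]
By~\eqref{eq:ind}, $|\hat y_0|\in[1.09,1.31]$, and $\hat v_0$, $\hat y_0$, and $\hat u_0$ have the same sign. So~\eqref{eq:kick} gives $|\hat u_0|\in[1,1.004]$, and hence $|\hat v_1|\in[1.7,1.912]$.

For $1\le l<T$, as long as $|\hat y_l|\le3$, \eqref{eq:wait} gives $|\hat u_l|\le4.5r^{T-l}+3r/T$. These bounds sum to less than $0.0076$. They imply $|\hat v_l-\hat v_1|\le0.023$, and so $|\hat y_l|\le1.935+0.753<3$. An induction on $l$ therefore shows that they hold throughout. Consequently
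\[
\frac{|v_{k_{i+1}}|}{t_{i+1}}=\tfrac23|\hat v_T|\in[1.118,1.29],\qquad
\frac{r|u_{k_{i+1}-1}|}{t_{i+1}}=\tfrac23|\hat u_{T-1}|<0.01.
\]
This proves~\eqref{eq:ind}. In particular, $\norm{\xi_{k_i}}\ge t_i=(3/2)^ir^{k_i}$.

\emph{The dimension.} Take a large integer $T$, and let $n:=\lceil\log T\rceil$. Let $(T_i)$ repeat the pattern consisting of $T$ followed by $n-1$ twos. One period lasts $\Theta:=T+2(n-1)$ time steps. Hence $X\subset X_{\sigma_T}$, where
\[
\sigma_T:=r\,(3/2)^{n/\Theta}.
\]
We have $\nu_i=1$ when $T_i=2$. The set $X$ is thus the disjoint union of $\nu_0\ge r^{1-T}/(15000T)$ copies of itself, each scaled by $t_n\ge r^\Theta$. The dimension formula for such self-similar sets~\cite{hutch} gives
\[
\dim X=\frac{\log\nu_0}{\log(1/t_n)}
\ge\frac{(T-1)\log(1/r)-\log(15000T)}{\Theta\log(1/r)}
=1-O(n/\Theta).
\]
Now $\log(\sigma_T/r)$ is a constant multiple of $n/\Theta$. It tends to zero as $T\to\infty$, and its consecutive values have bounded ratios. Given $\sigma$ close to $r$, choose the largest $T$ with $\sigma_T\ge\sigma$. Then $X\subset X_\sigma$ and $\dim X\ge1-c_2\log(\sigma/r)$. \qed

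\end{document}
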